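\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}

\title{Small Cell Transmit Power Assignment without Continuity: Optimal Regret from Per-Cell Coverage Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $K$ small base stations has to learn pilot powers that cover indoor users without disturbing outdoor ones. Coverage and leakage are threshold events, so the mean reward can jump as the powers vary. The usual response is to treat all $n^K$ combinations of $n$ power levels as separate bandit arms. In this paper, we ask what the missing continuity actually costs. We show that it costs only a constant factor, provided that the one-bit coverage reports are tallied per cell. For fixed $K\ge2$ and arbitrary channel distributions, the minimax regret over $T$ slots is $\Theta(T^{(K+1)/(K+2)})$, the rate for Lipschitz rewards. There is no logarithmic gap, switching costs are included, and the result holds for every $n$ from $T^{1/(K+2)}$ up to an exponential in a power of $T$. The algorithm discretizes the service levels instead of the powers. It checks each service target at only $K+1$ power settings, and lets all targets share one prediction of the environment. We further prove that sublinear regret is possible exactly when $\log n=o(T)$. If the controller sees only the scalar reward, on the other hand, the regret is already linear at $n=T$.
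\end{abstract}

\section{Introduction}
\label{sec:intro}

The pilot power of an indoor small base station (SBS) determines which users it reaches. Under closed access, it also determines which outdoor users lose their connection to a macro base station (MBS). The right balance depends on a building that the operator usually has not surveyed, so it is attractive to learn it from user reports.

Wang and Shen \cite{WS} formulated this task as a stochastic bandit problem. Their reward, the performance indication function (PIF), is a weighted difference of the coverage and leakage percentages. In a footnote, they set aside continuum-armed bandits because the reward need not be continuous when there are several SBSs. The concern is well founded. If the shadowing is frozen at finitely many locations, the mean PIF is a step function with unknown, oblique jump surfaces. They therefore use a finite set of arms, which grows as $n^K$ for $K$ SBSs with $n$ levels each, and their regret bounds are sums over this set. They shrink it by clustering nearby power settings, but this step again presumes that nearby settings perform alike. This leaves a basic question: \emph{how much regret does the lack of continuity really cause?}

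Existing results do not answer it. Unstructured algorithms have regret $\mathcal{O}(\sqrt{n^KT})$ \cite{LS}, which is vacuous once $n^K\ge T$. The rate $T^{(K+1)/(K+2)}$ of continuum-armed bandits requires a Lipschitz reward \cite{Kleinberg,KSU}, and the coverage optimization method of \cite{Shen} requires a parametric model. Discontinuities can be handled when the reward is one-sided Lipschitz \cite{PS}, or when the action is a scalar and all jumps have the same direction \cite{BCMG}. The PIF, however, jumps both ways. Closest to our goal is the work of Castiglioni, Lunghi and Marchesi \cite{CLM}, who learn an arbitrary multivariate distribution function from one-bit feedback, with polylogarithmic dependence on the grid resolution. Their method rests on the probabilities of axis-parallel boxes. Interference adds up across SBSs, so our events are not boxes.

In this paper, we determine the minimax regret with no assumption on the channel distributions. The only change to the feedback of \cite{WS} is one of bookkeeping. A covered user reports through its serving SBS, and we keep the $K$ resulting counts and the leakage count separate. We first develop a \emph{Target Power Assignment} (TPA) algorithm. It lists targets for these $K+1$ quantities and searches for each target by cutting planes, which attains the Lipschitz rate up to logarithms. We then develop a \emph{Correlated Target Power Assignment} (CTPA) algorithm, in which the cost of searching is paid once for all targets. For $K\ge2$ it matches our lower bound to within a constant, even with exponentially many levels. Lastly, we show that the bookkeeping is essential: adding up the counts changes the dependence on $n$ from logarithmic to polynomial.

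Several ingredients come from earlier work. Our comparison principle is a form of Yates' monotonicity and scalability of interference \cite{Yates}. The covering lemma is a lattice version of the max-plus Helly theorem \cite{BH,GM}, in the spirit of Scarf's lemma \cite{Scarf}, and cuts at a balanced point were used for fixed point computation in \cite{CLY}. Optimizing over outcomes, and then finding an action that induces them, appears in \cite{RUW} under concavity assumptions. CTPA combines weighted majority \cite{LW} with the certificate method of exact learning \cite{Hegedus,HPRW}, and with a counter of the kind used in noisy search \cite{FRPU}. Hiding a good action between two jumps is a device from bilateral trade \cite{CCCFL}. Our main new step is a certificate of $K+1$ arms that can be checked at low \emph{regret}, however wrong the current prediction is.

Section~\ref{sec:sys} sets up the model, and Section~\ref{sec:alg} describes the two algorithms. Upper and lower bounds are stated in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} lists what remains open. The proofs are collected in the appendices.

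\section{System Model and Problem Formulation}
\label{sec:sys}

\subsection{Network Model}

Each of the $K$ SBSs has $n\ge2$ pilot levels, equally spaced in dB. After normalization they are $p_i=b^{i-1}$, $i=1,\dots,n$, with $b>1$. The dynamic range is $D=p_n$. An \emph{arm} is an integer vector $x=(x_0,x_1,\dots,x_K)$ with $x_0=0$ and $1\le x_k\le n$ for $k\ge1$. The dummy coordinate $x_0$ represents the MBSs and the noise, which we cannot adjust. The power vector of $x$ is $P=(p_{x_1},\dots,p_{x_K})$. As in \cite{WS}, neighboring SBSs may be required to satisfy $|x_j-x_k|\le d_{jk}$ for given $d_{jk}\ge0$. We write $\A$ for the set of admissible arms.

Let $\theta>0$ be the SINR threshold. An inside report has a random gain vector $g\in[0,\infty)^K$ and a random background $I>0$ of noise and MBS interference. It is \emph{covered by SBS $k$} if $k$ is the smallest index that maximizes $g_kP_k$ and
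\begin{equation}
\label{eq:cov}
g_kP_k>\theta\Big(\sum_{j\ne k}g_jP_j+I\Big).
\end{equation}
The strongest SBS has the largest SINR. Hence these $K$ events partition the coverage event of \cite{WS}.

An outside report counts as \emph{leakage} if every MBS has SINR below $\theta$. Rearranged, this condition reads
\begin{equation}
\label{eq:leak}
\langle g,P\rangle>\tau,
\end{equation}
where the random threshold $\tau$ is determined by the received MBS powers and the noise.

An \emph{environment} consists of a distribution of $(g,I)$ for inside reports and a distribution of $(g,\tau)$ for outside reports. Both are unknown and arbitrary. In particular, they may have atoms and any dependence between links.

\subsection{Problem Formulation}

For $k\ge1$, let $u_k(x)$ be the probability of coverage by SBS $k$. Let $u_0(x)$ be the probability of \emph{no} leakage. We call $u(x)\in[0,1]^{K+1}$ the \emph{service vector}. For a weight $\alpha\in(0,1)$, the mean PIF is
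\begin{equation*}
\mu(x)=\alpha\sum_{k=1}^Ku_k(x)-(1-\alpha)(1-u_0(x)).
\end{equation*}
It is convenient to normalize it. With $W=1+(K-1)\alpha$, put
\begin{equation*}
w=(1-\alpha,\alpha,\dots,\alpha)/W,\qquad \nu(x)=\langle w,u(x)\rangle.
\end{equation*}
The entries of $w$ sum to one, $\nu\in[0,1]$, and $\mu=W\nu-(1-\alpha)$. The maxima over $\A$ are denoted by $\mu^*$ and $\nu^*$.

In slot $t$, the controller selects an arm $a(t)$ and observes
\begin{equation}
\label{eq:obs}
Y(t)=u(a(t))+Z(t).
\end{equation}
Given the past, the law of $Z(t)$ depends only on $a(t)$. Each coordinate is centered and $\sigma$-sub-Gaussian, and the coordinates may be dependent. This includes empirical fractions of any number of one-bit reports, as well as Gaussian fluctuations of the kind assumed in \cite{WS}.

Changing from $x$ to $y$ costs $s(x,y)\in[0,s_{\max}]$, with $s(x,x)=0$. For a known horizon $T$, the regret is
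\begin{equation*}
R_T=\sum_{t=1}^T\big(\mu^*-\mu(a(t))\big)+\sum_{t=2}^Ts(a(t-1),a(t)).
\end{equation*}
The benchmark is the exact best arm, however narrow its peak. Constants in $\mathcal{O}(\cdot)$ depend only on $K$, $\sigma$ and $s_{\max}$. Vector inequalities are coordinatewise, and $\one$ is the all-ones vector.

\section{Power Assignment Algorithms based on Service Targets}
\label{sec:alg}

\subsection{Sectors and Targets}

Without continuity, an observation does not determine the service at nearby arms. It does give one-sided information about many arms, near and far. For $k\in\{0,\dots,K\}$, define the \emph{sector}
\begin{equation*}
S_k(x)=\Big\{y\in\A:\ x_k-y_k=\max_{0\le j\le K}(x_j-y_j)\Big\}.
\end{equation*}

\begin{lemma}
\label{lem:comp}
If $y\in S_k(x)$, then $u_k(y)\le u_k(x)$.
\end{lemma}

\begin{lemma}
\label{lem:cover}
(a) For every labeling $\kappa:\A\to\{0,\dots,K\}$, there is a set $X\subseteq\A$ with $|X|\le K+1$ and $\bigcup_{x\in X}S_{\kappa(x)}(x)=\A$.

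(b) For every nonempty $V\subseteq\A$, there is an arm $x\in\A$ with $|S_k(x)\cap V|\ge|V|/(K+1)$ for all $k$.
\end{lemma}

Next we discretize the service vectors. For an accuracy $\eta\in(0,1]$, let $\mathcal{G}$ consist of the vectors in $(\eta\mathbb{Z}\cap[0,1])^{K+1}$ that have a zero coordinate. The \emph{targets} of value $v\in[0,1]$ are
\begin{equation*}
\mathcal{C}=\{\xi+(v-\langle w,\xi\rangle)\one:\ \xi\in\mathcal{G}\}.
\end{equation*}
Every target $c$ satisfies $\langle w,c\rangle=v$ and $c\le2\cdot\one$. Their number $N$ is at most $(K+1)(1+1/\eta)^K$, whatever the value of $n$. We call $c$ \emph{feasible} if $c\le u(y)$ for some $y\in\A$.

\begin{lemma}
\label{lem:target}
If $\nu^*\ge v+\eta$, then some target is feasible.
\end{lemma}

The proofs of these lemmas are in Appendix~\ref{app:lem}. Both of our algorithms locate $\nu^*$ by the interval search of Algorithm~\ref{alg:outer}, which is cut off after slot $T$. They differ only in the \emph{test}, a subroutine that either returns an arm of value close to $v$ or fails. In the tests and their analysis we take $\sigma\ge1$, which is without loss of generality.

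\begin{algorithm}
\caption{The Common Outer Loop}
\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE Final accuracy $\epsilon>0$ and a test.
\STATE Set $\lambda_j=(3/4)^j$, $J=\min\{j\ge0:\lambda_j\le\epsilon\}$ and $l_0=0$. Let $\hat x$ be any arm.
\FOR{$j=0,\dots,J$}
\STATE Run the test with $v_j=l_j+\lambda_j/2$, $\eta_j=\lambda_j/8$ and $\delta_j=(\lambda_J/\lambda_j)^2/4$.
\STATE If it returns an arm, store that arm as $\hat x$ and set $l_{j+1}=v_j-2\eta_j$. Otherwise set $l_{j+1}=l_j$.
\ENDFOR
\STATE Play $\hat x$ in all remaining slots.
\end{algorithmic}
\end{algorithm}

\subsection{Target Power Assignment Algorithm}

TPA uses the test in Algorithm~\ref{alg:tpa}, which treats the targets one at a time. If an arm $x$ misses the target in coordinate $k$, then so does all of $S_k(x)$, by Lemma~\ref{lem:comp}. Lemma~\ref{lem:cover}(b) ensures that each such cut removes a fixed fraction of the candidates. A consecutive run of slots assigned to one arm is called a \emph{block}.

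\begin{algorithm}
\caption{The TPA Test}
\label{alg:tpa}
\begin{algorithmic}[1]
\REQUIRE $v$, $\eta$ and $\delta\le1/4$.
\STATE Set $M=N(1+\lceil K(K+1)\log n\rceil)$,\\ $\Lambda=32\sigma^2\log\frac{2(K+1)M}{\delta\eta}$ and $m=\lceil\Lambda/\eta^2\rceil$.
\FOR{$c\in\mathcal{C}$}
\STATE Set $V=\A$.
\WHILE{$V\ne\emptyset$}
\STATE Choose $x$ by Lemma~\ref{lem:cover}(b) and play it for up to $m$ slots. Stop as soon as the running sum of $c_k-Y_k(t)$ exceeds $m\eta/2$ for some $k$.
\STATE If this happens, remove $S_k(x)$ from $V$. Otherwise return $x$.
\ENDWHILE
\ENDFOR
\STATE Fail.
\end{algorithmic}
\end{algorithm}

\subsection{Correlated Target Power Assignment Algorithm}

TPA restarts its search for every target and uses up to $\mathcal{O}(\eta^{-K}\log n)$ blocks. Yet all targets concern the same environment, and for $K\ge2$ this environment has a much shorter description.

\begin{lemma}
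\label{lem:entropy}
Let $\gamma=2K/(K+1)$. For each $\eta\in(0,1]$, there is a finite family $\mathcal{H}$ of maps $h:\A\to[0,1]^{K+1}$ with
\begin{equation*}
H:=\log|\mathcal{H}|=\mathcal{O}(\eta^{-\gamma}\log n),
\end{equation*}
such that in every environment some $h^*\in\mathcal{H}$ satisfies $\max_x\|h^*(x)-u(x)\|_\infty\le\eta/4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The CTPA test is given in Algorithm~\ref{alg:ctpa}. It keeps weights on $\mathcal{H}$ and predicts $u_k(x)$ by a weighted median $\hat u_k(x)$ of the values $h_k(x)$. Each arm is labeled with the coordinate in which it is predicted to fall furthest below the current target. Lemma~\ref{lem:cover}(a) then selects at most $K+1$ arms to play.

\begin{algorithm}
\caption{The CTPA Test}
\label{alg:ctpa}
\begin{algorithmic}[1]
\REQUIRE $v$, $\eta$ and $\delta\le1/4$.
\STATE Set $M=\lceil4(N+8H)\rceil$ and $\Lambda=32\sigma^2\log\frac{2(K+1)^2}{\delta}$.
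\STATE Give each $h\in\mathcal{H}$ weight $1$. Let $c$ be the first target, with credit $1$.
\FOR{each of $M$ trials}
\STATE Compute $\hat u$. Let $d(x)=\max_k(c_k-\hat u_k(x))$, and let $\kappa(x)$ be a maximizing index.
\STATE Choose $X$ by Lemma~\ref{lem:cover}(a). Let $x^\circ$ minimize $d$ on $X$.
\STATE Play each $x\in X$ in turn for $m_x=\lceil\Lambda/\Delta_x^2\rceil$ slots, where $\Delta_x=\max\{d(x),\eta\}$. End the trial with an \emph{alarm} as soon as, within a block, the running sum of $Y_k(t)-\hat u_k(x)$ exceeds $m_x\Delta_x/2$ in absolute value for some $k$.
\IF{there is an alarm at $(x,k)$}
\STATE If the sum is positive, halve the weight of every $h$ with $h_k(x)\le\hat u_k(x)$. If it is negative, do so for every $h$ with $h_k(x)\ge\hat u_k(x)$. Add one credit.
\ELSIF{$d(x^\circ)\le\eta$}
\STATE Record a \emph{confirmation} of $x^\circ$.
\ELSE
\STATE Record a \emph{refutation} and remove one credit. At credit $0$, move to the next target with credit $1$, or fail if none is left.
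\ENDIF
\ENDFOR
\STATE If there are at least $M/2$ confirmations, return the arm of a uniformly random one. Otherwise fail.
\end{algorithmic}
\end{algorithm}

Three features of this test matter. First, an alarm improves the prediction for all later targets, so the number of trials is of order $N+H$ rather than $N\log n$. Second, poor arms are cheap to check. An arm that is predicted to be poor has a large $\Delta_x$ and a short block, while an unexpectedly poor arm quickly raises an alarm. Third, the credit protects a feasible target that is examined many times. This avoids a union bound over the trials and the logarithm that would come with it.

\section{Performance Analysis of the Proposed Algorithms}
\label{sec:analysis}

\subsection{Upper Bound Analysis}

We begin with the stronger of the two guarantees.

\begin{theorem}
\label{thm:ctpa}
Run CTPA with
\begin{equation*}
\epsilon=\max\Big\{T^{-\frac1{K+2}},\ \Big(\frac{\log n}{T}\Big)^{\frac{K+1}{4K+2}}\Big\}.
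\end{equation*}
For every environment, step size $b$ and set of neighbor constraints,
\begin{equation*}
\E[R_T]=\mathcal{O}\Big(T^{\frac{K+1}{K+2}}+T^{\frac{3K+1}{4K+2}}(\log n)^{\frac{K+1}{4K+2}}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ctpa}.
\end{proof}

For two SBSs, the bound is $\mathcal{O}(T^{3/4}+T^{7/10}(\log n)^{3/10})$. The number of levels enters only the term with the smaller power of $T$.

CTPA maintains a weight for every member of $\mathcal{H}$, so it is not computationally efficient. TPA gives up logarithmic factors in exchange for a running time that is polynomial in the number of arms.

\begin{theorem}
\label{thm:tpa}
For $T\ge3$, TPA with $\epsilon=(\log n\log T/T)^{1/(K+2)}$ satisfies, in the same generality,
\begin{equation*}
\E[R_T]=\mathcal{O}\Big(T^{\frac{K+1}{K+2}}(\log n\log T)^{\frac1{K+2}}\Big).
\end{equation*}
It uses $\mathcal{O}(|\A|^2)$ operations to select each block.
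\end{theorem}
\begin{proof}
See Appendix~\ref{app:tpa}.
\end{proof}

\subsection{Lower Bound Analysis}

For the rest of this section, there are no neighbor constraints, and the noise has independent $\mathcal{N}(0,\sigma^2)$ coordinates with $\sigma>0$. Let $\mathcal{R}(n,T)$ be the infimum over policies of the supremum over environments of $\E[R_T]$. Constants in $\Omega(\cdot)$ and $\Theta(\cdot)$ may also depend on $\alpha$, $\theta$ and $D$. All lower bounds hold even if switching is free.

\begin{theorem}
\label{thm:lower}
(a) For all $n\ge2$ and $T\ge1$,
\begin{equation*}
\mathcal{R}(n,T)=\Omega\Big(\min\big\{\sqrt{n^KT},\ T^{\frac{K+1}{K+2}}\big\}\Big).
\end{equation*}
This holds already for environments whose service vector is Lipschitz in $P$, with a constant independent of $n$ and $T$.

(b) There is $n_0=n_0(\sigma)$ such that, for $n\ge\max\{T^3,n_0\}$,
\begin{equation*}
\mathcal{R}(n,T)=\Omega\big(\min\{T,\ T^{2/3}(\log n)^{1/3}\}\big).
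\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) does not follow from the usual Lipschitz lower bound, because the hard rewards must be generated by \eqref{eq:cov} and \eqref{eq:leak}. We can now answer the question of Section~\ref{sec:intro}.

\begin{corollary}
\label{cor:main}
Fix $K$ and the dynamic range $D>1$.

(a) Let $K\ge2$ and $\zeta=\frac{K(K-1)}{(K+1)(K+2)}$. If $T^{1/(K+2)}\le n\le\exp(T^\zeta)$, then
\begin{equation*}
\mathcal{R}(n,T)=\Theta\big(T^{(K+1)/(K+2)}\big).
\end{equation*}

(b) If $K=1$ and $n\ge\max\{T^3,n_0\}$, the bound of Theorem~\ref{thm:lower}(b) is tight up to a constant.

(c) For every $K$ and every sequence $n=n(T)$, we have $\mathcal{R}(n,T)=o(T)$ if and only if $\log n=o(T)$.
\end{corollary}
\begin{proof}
The first term of Theorem~\ref{thm:ctpa} dominates exactly when $\log n\le T^\zeta$, so (a) follows from Theorem~\ref{thm:lower}(a). Parts (b) and (c) follow from Theorems~\ref{thm:ctpa} and \ref{thm:lower}(b) and the trivial bound $\mathcal{O}(T)$.
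\end{proof}

In the range of part (a), arbitrary environments are thus harder than Lipschitz ones by at most a constant factor. For $n<T^{1/(K+2)}$ and free switching, Theorem~\ref{thm:lower}(a) shows that the unstructured rate $\sqrt{n^KT}$ \cite[Ch.~9]{LS} is already optimal.

\subsection{The Cost of Adding Up the Counts}

The algorithms of \cite{WS} reduce the reports of each slot to one number. No algorithm of that type can have the guarantees above.

\begin{theorem}
\label{thm:scalar}
Suppose that, in place of \eqref{eq:obs}, the controller observes one of the following with $\mathcal{N}(0,\sigma^2)$ noise in each coordinate:

(a) the PIF $\mu(a(t))$; or

(b) the leakage and the total coverage, where $K\ge2$ and $\theta>1$.

Then the minimax regret is $\Omega(\min\{T,\sqrt{nT}\})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

At $n=T$, these feedback models give linear regret. Per-cell counts permit sublinear regret for all $n=e^{o(T)}$, and they require nothing more from the users.

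\section{Conclusion}
\label{sec:conc}

The order structure of interference can take the place of continuity in pilot power assignment. With per-cell counts and $K\ge2$, arbitrary channel distributions can be learned at the Lipschitz rate over an exponentially wide range of resolutions, and this rate is optimal. Once the counts are merged into the PIF, the number of levels enters polynomially.

Our results concern rates for fixed $K$. The constants grow quickly with $K$, and we have not evaluated the algorithms numerically. Two questions remain open. For $K\ge2$ and $T^\zeta\ll\log n\ll T$, the upper and lower bounds do not match. We also do not know whether the rate of CTPA can be attained at the computational cost of TPA.

\appendices

\section{Proofs of Lemmas \ref{lem:comp}--\ref{lem:entropy}}
\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
If $k=0$, then $x\le y$. Every report that satisfies \eqref{eq:leak} under $x$ then does so under $y$.

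If $k\ge1$, put $\rho=b^{x_k-y_k}$. Since $x_0-y_0=0$, we have $\rho\ge1$. In passing from $y$ to $x$, the power of SBS $k$ is multiplied by $\rho$, while every other power and the background are multiplied by at most $\rho$. This preserves \eqref{eq:cov}, and it preserves each strict or weak inequality saying that $k$ is stronger than another SBS. So a report covered by $k$ under $y$ is covered by $k$ under $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(a) Since $x\in S_{\kappa(x)}(x)$, the labeled sectors of all arms cover $\A$. Take a minimal subcover, given by $x^1,\dots,x^r$ with labels $k_1,\dots,k_r$. Define
\begin{equation*}
Q_i=\Big\{y\in\A+\mathbb{Z}\one:\ y_{k_i}-x^i_{k_i}>\min_j(y_j-x^i_j)\Big\}.
\end{equation*}
Then $Q_i\cap\A=\A\setminus S_{k_i}(x^i)$, and $Q_i$ is invariant under adding integer multiples of $\one$. Hence $\bigcap_iQ_i=\emptyset$.

Each $Q_i$ is closed under coordinatewise minima. To see this, let $z=\min(y,y')$ and fix $k$, say with $z_k=y_k$. Then $z_j-z_k\le y_j-y_k$ for all $j$. The set $\A+\mathbb{Z}\one$ consists of the integer vectors that obey certain upper bounds on such differences, so it contains $z$. Taking $k=k_i$ shows that $z$ also satisfies the strict inequality in $Q_i$.

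Suppose that $r\ge K+2$, and let $L=\{1,\dots,K+2\}$. By minimality, for each $i\in L$ there is an arm $y^i$ that lies in $Q_l$ for all $l\le r$ with $l\ne i$. Put
\begin{equation*}
t_i=\min_\pi\sum_{l\in L\setminus\{i\}}y^l_{\pi(l)},\qquad z=\min_{i\in L}(y^i+t_i\one),
\end{equation*}
where $\pi$ ranges over bijections from $L\setminus\{i\}$ to $\{0,\dots,K\}$.

Fix a coordinate $j$. Let $i$ attain the minimum in $z_j$, let $\pi$ attain $t_i$, and put $i'=\pi^{-1}(j)$. Replacing $i'$ by $i$ in $\pi$ gives $t_{i'}\le t_i-y^{i'}_j+y^i_j$. Thus $i'\neq i$ also attains the minimum in $z_j$. It follows that $z$ is unchanged when any one index is dropped from $L$. So $z\in Q_l$ for every $l\le r$, a contradiction.

(b) Otherwise, each $x$ has a label $\kappa(x)$ with $|S_{\kappa(x)}(x)\cap V|<|V|/(K+1)$. No $K+1$ of these sectors can cover $V$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
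Let $u$ be the service vector of an optimal arm, and let $u_{\min}$ be its smallest entry. Round the entries of $u-u_{\min}\one$ down to multiples of $\eta$ to obtain $\xi\in\mathcal{G}$. Then $c'=\xi+u_{\min}\one$ satisfies $u-\eta\one\le c'\le u$, so $\langle w,c'\rangle\ge v$. The target generated by $\xi$ is $c'-(\langle w,c'\rangle-v)\one$, which is at most $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
It suffices to approximate each $u_k$ separately and take the product of the $K+1$ families. If $K=1$, then $u_k$ is monotone. Rounding it down to multiples of $\eta/4$ gives a staircase described by $\mathcal{O}(1/\eta)$ breakpoints, as required.

For $K\ge2$, we use the following theorem of Matou\v{s}ek \cite{Mat95}, \cite[Ch.~5]{MatBook}. Suppose that a set system on a finite set $U$ has at most $C_0m^K$ distinct traces on any $m\ge1$ elements. Then for each $\varepsilon\in(0,1)$, there is a nonempty $U'\subseteq U$ with $|U'|\le C_1\varepsilon^{-2K/(K+1)}$ such that the relative size of every set in $U'$ is within $\varepsilon$ of its relative size in $U$. Here $C_1$ depends only on $C_0$ and $K$.

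The \emph{type} of a report is the set of arms at which it is counted in $u_k$. In power coordinates, it is cut out by at most $K$ open or closed half-spaces of $\mathbb{R}^K$. Half-spaces have VC dimension $K+1$, so there are at most $(n^K+1)^{K(K+1)}$ types.

The function $u_k$ is a convex combination of indicators of types. Approximating the coefficients by rationals gives a finite multiset $U$ of types whose average is uniformly within $\eta/8$ of $u_k$. Associate with each arm the set of elements of $U$ that contain it. Any $m$ elements involve at most $Km$ hyperplanes, whose arrangement has $\mathcal{O}(m^K)$ faces. Hence there are $\mathcal{O}(m^K)$ traces.

The theorem with $\varepsilon=\eta/8$ now shows that $u_k$ is uniformly within $\eta/4$ of an average of $\mathcal{O}(\eta^{-\gamma})$ indicators of types. The logarithm of the number of such averages is $\mathcal{O}(\eta^{-\gamma}\log n)$.
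\end{proof}

\section{Proof of Theorem \ref{thm:ctpa}}
\label{app:ctpa}

For the analysis, let the algorithm continue past slot $T$ until all tests have finished. We show that the test has three properties, conditionally on everything before it.
\begin{enumerate}
\item[(P1)] It uses at most $(K+1)M$ blocks of at most $2\Lambda/\eta^2$ slots each. The expected sum of $(v-\nu(a(t)))_+$ over its slots is $\mathcal{O}(M\Lambda/\eta)$.
\item[(P2)] If $\nu^*\ge v+\eta$, it fails with probability at most $26\delta$.
\item[(P3)] Define its \emph{defect} as $(v-2\eta-\nu(x))_+$ if it returns $x$, and as $0$ if it fails. The expected defect is at most $2\delta\eta$.
\end{enumerate}

\subsection{Noise in a Block}

For a block with parameters $m$ and $\Delta$, draw all $m$ noise vectors in advance, whether or not they are used. Let $\Xi$ be the largest sup-norm of their partial sums. The sub-Gaussian maximal inequality and Doob's $L^2$ inequality give
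\begin{align}
\PP\{\Xi>m\Delta/4\}&\le2(K+1)e^{-\Lambda/(32\sigma^2)},\label{eq:tail}\\
\E[\Xi]&\le2\sigma\sqrt{(K+1)m}.\label{eq:doob}
\end{align}
Call a trial \emph{good} if $\Xi\le m\Delta/4$ in all its blocks, and \emph{bad} otherwise. Given the past, a trial is bad with probability at most $\delta$.

\subsection{Property (P1)}

Since $\eta\le\Delta\le2$ and $\Lambda\ge4$, we have $m\le2\Lambda/\Delta^2\le2\Lambda/\eta^2$. Suppose that the block of $x$ lasts $r$ slots, and put $e=\|u(x)-\hat u(x)\|_\infty\le1$. There was no alarm after $r-1$ slots, so $(r-1)e\le m\Delta/2+\Xi$. Moreover, $\hat u(x)\ge c-\Delta\one$, so $v-\nu(x)\le\Delta+e$. Therefore
\begin{equation*}
r\,(v-\nu(x))_+\le\tfrac32m\Delta+\Xi+1.
\end{equation*}
By \eqref{eq:doob}, the right side has conditional expectation $\mathcal{O}(\Lambda/\eta)$. Summing over the blocks proves (P1).

\subsection{Property (P2)}

Let $A$, $F$ and $B$ be the numbers of alarms, refutations and bad trials. Suppose that a good trial has a positive alarm at $(x,k)$ after $r\le m_x$ slots of the block. Then $r(u_k(x)-\hat u_k(x))>m_x\Delta_x/4$, which gives $u_k(x)>\hat u_k(x)+\eta/4$. Hence $h^*_k(x)>\hat u_k(x)$, and $h^*$ keeps its weight. Negative alarms are symmetric.

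Because $\hat u_k(x)$ is a weighted median, every alarm multiplies the total weight by at most $3/4$. Thus
\begin{equation*}
2^{-B}\le e^H(3/4)^A,\qquad\text{so}\qquad A\le4H+3B.
\end{equation*}
The credit rule gives $F\le N+A$. Consequently,
\begin{equation*}
A+F\le N+8H+6B\le M/4+6B.
\end{equation*}
If all $M$ trials are run and fewer than $M/2$ are confirmations, then $B>M/24$. Since $\E[B]\le\delta M$, this has probability at most $24\delta$.

The only other way to fail is to discard every target. By Lemma~\ref{lem:target}, we can fix a target $c$ and an arm $y$ with $c\le u(y)$. Consider a trial for $c$ in which $d(x^\circ)>\eta$. Some $x\in X$ has $y\in S_k(x)$ with $k=\kappa(x)$. By Lemma~\ref{lem:comp},
\begin{equation*}
u_k(x)\ge u_k(y)\ge c_k=\hat u_k(x)+\Delta_x.
\end{equation*}
If the trial is good, the sum of $Y_k(t)-\hat u_k(x)$ over the full block would be at least $3m_x\Delta_x/4$. So a good trial ends in an alarm.

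In such a trial, the credit $q$ therefore falls by one with probability at most $\delta$, and otherwise rises by one. In the other trials for $c$, it does not fall. Since $\delta/(2\delta)+2\delta\le1$, the process $(2\delta)^q$ is a nonnegative supermartingale while $c$ is the current target. It starts at $2\delta$, so the credit reaches $0$ with probability at most $2\delta$. This proves (P2).

\subsection{Property (P3)}

Consider a trial with $d(x^\circ)\le\eta$. Let $\bar Y$ and $\bar Z$ be the averages over the full block of $x^\circ$, which has length $m\ge\Lambda/\eta^2$. A confirmation implies
\begin{equation*}
\bar Y\ge\hat u(x^\circ)-\tfrac\eta2\one\ge c-\tfrac{3\eta}2\one,
\end{equation*}
and hence $v-2\eta-\nu(x^\circ)\le\langle w,\bar Z\rangle-\eta/2$. By convexity, each $\langle w,Z(t)\rangle$ is $\sigma$-sub-Gaussian. Given the past, we thus have
\begin{align*}
\E\big[(\langle w,\bar Z\rangle-\eta/2)_+\big]&\le\int_{\eta/2}^\infty e^{-mz^2/(2\sigma^2)}\,dz\\
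&\le\frac{2\sigma^2\eta}{\Lambda}e^{-\Lambda/(8\sigma^2)}\le\delta\eta.
\end{align*}
The sum of $(v-2\eta-\nu(x^\circ))_+$ over all confirmations therefore has expectation at most $M\delta\eta$. A returned arm is drawn uniformly from at least $M/2$ confirmations, which proves (P3).

\subsection{The Outer Loop}

Put $U_j=l_j+\lambda_j$, so that $U_0=1\ge\nu^*$. If test $j$ returns an arm, then $U_{j+1}=U_j$. If it fails, then $U_{j+1}=v_j+2\eta_j$. The intervals $[l_j,U_j]$ are nested.

Let $G=(\nu^*-U_{J+1})_+$. If $G>0$, take the first $j$ with $U_{j+1}<\nu^*$. Test $j$ failed although $\nu^*\ge v_j+\eta_j$, and $G\le U_j-l_j=\lambda_j$. Since $\sum_j\delta_j\lambda_j\le\lambda_J\le\epsilon$, property (P2) gives $\E[G]\le26\epsilon$.

In a slot of test $j$,
\begin{equation*}
\nu^*-\nu(a(t))\le G+4\eta_j+(v_j-\nu(a(t)))_+.
\end{equation*}
After the last test,
\begin{equation*}
\nu^*-\nu(\hat x)\le G+\epsilon+(l_{J+1}-\nu(\hat x))_+.
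\end{equation*}
The last term is zero if no test returned an arm. Otherwise it is the defect of the last test that did. By (P3), its expectation is at most $\sum_j2\delta_j\eta_j\le\epsilon$.

Each block causes at most one switch, and so does the final commitment. Summing over the slots and applying (P1), we obtain
\begin{equation}
\label{eq:master}
\E[R_T]=\mathcal{O}\Big(T\epsilon+\sum_{j=0}^J\frac{M_j\Lambda_j}{\eta_j}\Big),
\end{equation}
where $M_j$ and $\Lambda_j$ are the parameters of test $j$.

For CTPA, $M_j=\mathcal{O}(\lambda_j^{-K}+\lambda_j^{-\gamma}\log n)$ and $\Lambda_j=\mathcal{O}(1+J-j)$. If $\epsilon\ge1$, the theorem is trivial. Otherwise $\lambda_J>3\epsilon/4$, and the convergence of $\sum_{i\ge0}(1+i)(3/4)^i$ gives
\begin{equation*}
\E[R_T]=\mathcal{O}\big(T\epsilon+\epsilon^{-K-1}+\epsilon^{-\gamma-1}\log n\big).
\end{equation*}
Since $\gamma+2=(4K+2)/(K+1)$, the chosen $\epsilon$ makes each of the last two terms at most $T\epsilon$. The theorem follows.

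\section{Proof of Theorem \ref{thm:tpa}}
\label{app:tpa}

We verify (P1)--(P3) for Algorithm~\ref{alg:tpa}, with $\Delta=\eta$ in every block. After $i$ cuts, $|V|\le n^Ke^{-i/(K+1)}$, so there are at most $M$ blocks. A block of $x$ that lasts $r$ slots satisfies $(r-1)(c_k-u_k(x))\le m\eta/2+\Xi$ for all $k$. Averaging with the weights $w$ gives
\begin{equation*}
r\,(v-\nu(x))_+\le m\eta/2+\Xi+1,
\end{equation*}
and (P1) follows from \eqref{eq:doob}.

By \eqref{eq:tail}, with probability at least $1-\delta\eta$ every block has $\Xi\le m\eta/4$. On this event, a cut at $(x,k)$ implies $u_k(x)<c_k$. By Lemma~\ref{lem:comp}, it removes no arm $y$ with $u(y)\ge c$. Together with Lemma~\ref{lem:target}, this proves (P2). On the same event, a returned arm satisfies $u(x)\ge c-\frac{3\eta}4\one$ and has defect zero. The defect never exceeds one, so (P3) holds.

We may assume that $\epsilon<1$. Then $\log n<T$, so $\Lambda_j=\mathcal{O}(\log T)$. Also $M_j=\mathcal{O}(\lambda_j^{-K}\log n)$. Now \eqref{eq:master} gives
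\begin{equation*}
\E[R_T]=\mathcal{O}(T\epsilon+\epsilon^{-K-1}\log n\log T)=\mathcal{O}(T\epsilon).
\end{equation*}
Finally, the arm in Lemma~\ref{lem:cover}(b) can be found by examining all pairs in $\A\times V$.

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We first record a standard change of measure argument.

\begin{lemma}
\label{lem:needle}
Consider $M\ge2$ environments, indexed by $z$, whose mean PIFs equal $f_z$ up to additive constants. Suppose that $\max_xf_z(x)\ge\Gamma>0$ for all $z$, and $\sum_z|f_z(x)|\le3\Gamma/2$ for all $x$. Suppose also that the mean observation at $x$ is within Euclidean distance $L|f_z(x)|$ of a reference mean that does not depend on $z$. If $\Gamma\le\frac{\sigma}{18L}\sqrt{M/T}$, then every policy has $\E[R_T]\ge T\Gamma/8$ in one of these environments.
\end{lemma}
\begin{proof}
Let $\PP_0$ be the law of the history under the reference means. By the chain rule, the average over $z$ of $\mathrm{KL}(\PP_0\|\PP_z)$ is at most $9L^2\Gamma^2T/(8\sigma^2M)$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/24$. The variable $\sum_tf_z(a(t))$ ranges over an interval of length at most $3T\Gamma$. Hence
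\begin{equation*}
\frac1M\sum_z\E_z\Big[\sum_tf_z(a(t))\Big]\le\frac{3T\Gamma}{2M}+\frac{T\Gamma}{8}\le\frac{7T\Gamma}{8}.\qedhere
\end{equation*}
\end{proof}

In the constructions below, an inside report that hears only SBS $k$ is covered exactly when $P_k$ exceeds a threshold, which we can choose freely through its gain. Any $\tau\ge0$ can be realized with one MBS. Probability that is not assigned explicitly goes to reports that are never covered, or that never leak.

\subsection{Part (a)}

We build a localized bump out of the half-spaces \eqref{eq:leak}. Let $\chi$ be the $K$-th derivative of a nonzero smooth function supported in $[-1/2,1/2]$. Let $\psi$ be the autocorrelation of $\chi$, multiplied by a positive constant so that $|\psi'|\le1$. Then $\psi$ is supported in $[-1,1]$, $|\psi|\le\psi(0)$, and its moments of orders $0,\dots,K-1$ vanish.

Let $g$ have a smooth density supported in $[1,2]^K$, with mean $3/2$ in each coordinate. Put $\Psi(y)=\E[\psi(\langle g,y\rangle)]$, so that $|\Psi|\le\Psi(0)=\psi(0)$. For a unit vector $e$, the density $\phi_e$ of $\langle g,e\rangle$ has its $K$-th derivative bounded uniformly in $e$. Taylor's formula and the vanishing moments give
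\begin{equation}
\label{eq:decay}
\Psi(re)=\frac1r\int\psi(t)\phi_e(t/r)\,dt=\mathcal{O}(r^{-K-1}).
\end{equation}

Let $Q=2KD+1$, $\rho\in(0,1]$ and $z\in[1,D]^K$. With probability $\alpha$, an outside report has the gain vector $g$ above, and its threshold $\tau$ has the conditional distribution function
\begin{equation*}
t\mapsto\frac1Q\Big[t-\rho\,\psi\Big(\frac{t-\langle g,z\rangle}{\rho}\Big)\Big],\qquad0\le t\le Q.
\end{equation*}
This function is continuous and nondecreasing. It runs from $0$ to $1$ because $1\le\langle g,z\rangle\le Q-1$.

For each $k\ge1$, with probability $3(1-\alpha)D/(2Q)$, an inside report hears only SBS $k$ and has a threshold uniform on $(0,D)$. These probabilities sum to less than one. The resulting service vector is given by
\begin{align*}
u_k&=\frac{3(1-\alpha)}{2Q}P_k\qquad(k\ge1),\\
1-u_0&=\frac\alpha Q\Big[\frac32\sum_kP_k-\rho\,\Psi\Big(\frac{P-z}\rho\Big)\Big].
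\end{align*}
It is Lipschitz in $P$, uniformly in $\rho$ and $z$. The linear terms cancel in the PIF, which equals
\begin{equation*}
f_z=\frac{\alpha(1-\alpha)\rho}{Q}\,\Psi\Big(\frac{P-z}\rho\Big).
\end{equation*}
We take the linear part of $u$ as the reference mean, so that $L=1/(1-\alpha)$.

Let $q=\min\{n,\lceil T^{1/(K+2)}\rceil+1\}\ge2$. Choose $q$ levels whose indices are $\lfloor(n-1)/(q-1)\rfloor$ apart. Their powers differ by at least $(\log D)/(2q)$. Let $z$ range over the $M=q^K$ power vectors formed from these levels, and put $\rho=c_0\sqrt{M/T}$ for a small constant $c_0>0$.

Since $q\le3T^{1/(K+2)}$, we have $q\rho\le3^{(K+2)/2}c_0$. So for small $c_0$ we have $\rho\le1$, and the points $z/\rho$ are $\ell$-separated for a constant $\ell$ that is as large as we wish. At most one of them lies at distance less than $\ell/2$ from a given $P/\rho$. By \eqref{eq:decay} and a count over spherical shells, the others contribute
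\begin{equation*}
\mathcal{O}\Big(\sum_{i\ge1}i^{K-1}(\ell i)^{-K-1}\Big)=\mathcal{O}(\ell^{-K-1})
\end{equation*}
to $\sum_z|\Psi((P-z)/\rho)|$. For small $c_0$, the whole sum is therefore at most $3\psi(0)/2$, and Lemma~\ref{lem:needle} applies with $\Gamma=\alpha(1-\alpha)\rho\psi(0)/Q$. It gives regret $\Omega(\sqrt{q^KT})$, as claimed.

\subsection{Part (b)}

Put $q=\lceil(4T/(\sigma^2\log n))^{1/3}\rceil$ and $r=\lfloor n/q\rfloor$. Since $T\le n^{1/3}$, we can choose $n_0\ge256$ so that $r/T\ge\sqrt n$. Take disjoint intervals $L_1,\dots,L_q$ of $r$ levels each, and draw $z_i\in L_i$ independently and uniformly.

For each $i$, give probability $(1-\alpha)/q$ to an inside report that is covered exactly when $x_1\ge z_i$. Give probability $\alpha/q$ to an outside report that leaks exactly when $x_1\ge z_i$. All reports hear only SBS $1$, and the mean PIF is identically zero. Let $\PP$ be the joint law of the thresholds and the history under a given policy. Fix an $i$ for which the expected number of slots with $x_1\in L_i$ is at most $T/q$.

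Let $\mathbb{Q}$ be the law under which the thresholds are drawn in the same way, but the observations are generated with $\min L_i$ in place of $z_i$. The two service vectors differ only when $x_1\in L_i$, and then by at most $1/q$ in Euclidean norm. Therefore
\begin{equation*}
\mathrm{KL}(\PP\|\mathbb{Q})\le\frac{T}{2\sigma^2q^3}\le\frac{\log n}8.
\end{equation*}
Let $E$ be the event that an arm with $x_1=z_i$ is played. Under $\mathbb{Q}$, the history is independent of $z_i$, so $\mathbb{Q}(E)\le T/r\le n^{-1/2}$. The data processing inequality gives
\begin{equation*}
\tfrac12\PP(E)\log n\le\mathrm{KL}(\PP\|\mathbb{Q})+\log2,
\end{equation*}
and hence $\PP(E)\le1/2$.

Now change the $i$-th outside report so that it leaks exactly when $x_1>z_i$. The service vector changes only at $x_1=z_i$, so the probability of $E$ is unchanged. The mean PIF becomes $\alpha(1-\alpha)/q$ at these arms and stays zero elsewhere. Averaged over the thresholds, the regret is at least $\alpha(1-\alpha)T/(2q)$, which proves (b).

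\section{Proof of Theorem \ref{thm:scalar}}
\label{app:scalar}

In both parts we apply Lemma~\ref{lem:needle} with $M=n$. Put $\beta=\min\{1,\frac{\sigma}{18}\sqrt{n/T}\}$.

(a) For $z\in\{1,\dots,n\}$, give probability $(1-\alpha)\beta$ to an inside report that is covered exactly when $x_1\ge z$. Give probability $\alpha\beta$ to an outside report that leaks exactly when $x_1>z$. The mean PIF is $\Gamma=\alpha(1-\alpha)\beta$ when $x_1=z$, and zero otherwise. The lemma applies with $L=1$.

(b) Let there be no leakage, and consider an inside report that hears only SBSs $1$ and $2$. With zero background, it is uncovered exactly when
\begin{equation*}
|\log(g_1/g_2)+(x_1-x_2)\log b|\le\log\theta.
\end{equation*}
Put $r=\lceil2\log\theta/\log b\rceil$. By choosing $g_1/g_2$, we can center this interval of values of $x_1-x_2$ on any window of $r$ consecutive integers. The window is then strictly inside the interval, and every other integer is strictly outside it. A sufficiently small positive background therefore gives the same coverage at all arms.

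Let $q=\lceil2(n-1)/r\rceil\le1+\log D/\log\theta$. For $z\in\{0,\dots,n-1\}$, place $q$ adjacent windows on each side of $z$, and give each corresponding report probability $\beta/(2q)$. Every possible value of $x_1-x_2$ other than $z$ lies in exactly one window. The total coverage is thus $\beta$ when $x_1-x_2=z$, and $\beta-\beta/(2q)$ otherwise. The lemma applies with $\Gamma=\alpha\beta/(2q)$ and $L=1/\alpha$.

In both cases, the regret is $\Omega(T\beta)=\Omega(\min\{T,\sqrt{nT}\})$.

\end{document}
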